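# A short proof of the oracle property for robust smooth-threshold estimating equations with high dimensional longitudinal data

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper gives a short proof of the consistency and oracle property stated by Fu, Li and Wang (2021) for robust smooth-threshold estimating equations with a diverging number of covariates. The root is found by Brouwer's theorem in a ball of radius $n^{-1/2}$ around its own linear approximation, so existence, the convergence rate and asymptotic normality are obtained together. No random Jacobian matrix has to be estimated. The original statements omit a lower bound on the nonzero coefficients and are false as printed. We supply the missing condition and show that it is necessary. The oracle property is then proved in the whole range $p_n^3/n\to0$, without three of the eight original conditions.

**Keywords:** Diverging dimension; Fixed point; Generalized estimating equations; Oracle property; Tukey's biweight.

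## 1 Introduction

Longitudinal studies often record many covariates, of which only a few affect the response. A selection procedure has the oracle property (Fan and Li, 2001) if it finds these covariates and estimates their coefficients as well as if they had been known. Ueki (2009) obtained this property with smooth-threshold estimating equations. Lai et al. (2011) and Li et al. (2013) carried the method over to generalized estimating equations (GEE) in fixed dimension. Fu et al. (2021) combined it with Tukey's biweight score and leverage weights. They stated consistency at rate $\sqrt{p_n/n}$, and the oracle property when $p_n^3/n\to0$. We refer throughout to the arXiv text of their paper. Its proofs are in a separate supplement, which we have not seen.

The closest earlier analysis is that of Wang (2011), on which several of their conditions are modelled. It uses five lemmas to remove the estimated correlation matrix and to decompose and bound the random Jacobian. A sign argument on a sphere then gives a root, and a separate expansion gives its distribution. Jacod and Sørensen (2018) and Kuchibhotla (2018) gave concise arguments based on Banach's fixed point theorem. However, these need continuity estimates for the random Jacobian, which here involves a second derivative of the inverse link that is only assumed to be bounded. Gauss and Nagler (2024) developed a much more general theory, using matrix concentration for existence and chaining for normality.

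In this article, we use one linearization and one fixed point argument. Only the expected estimating function is expanded. The entire random remainder, including the effect of the estimated nuisance parameters, is bounded in a single step. Centring the ball at the linear approximation then reduces the quadratic remainder to a variance calculation.

The ingredients have earlier sources. The threshold step follows Ueki (2009) and Lai et al. (2011). Separating the mean from the fluctuation goes back to Huber (1967); see He and Shao (2000) for increasing dimension. Lemma 1 and its proof are a version of the contraction inequality of Maurer (2016), which builds on Ledoux and Talagrand (1991) and Meir and Zhang (2003). Brouwer's theorem is used to control remainders by van de Geer (2014), among others. Stochastic expansions controlled through leverages appear in Huber (1973) and Mammen (1989).

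Section 2 describes the estimator, and Section 3 states the conditions and results. Section 4 shows why the printed statements need correcting, and Section 5 concludes. The complete proofs are in the Appendix.

## 2 Robust smooth-threshold GEE

Consider $n$ independent subjects. Subject $i$ has responses $Y_i=(y_{i1},\ldots,y_{im_i})^\top$ and a fixed $m_i\times p$ design matrix $X_i$ with rows $x_{ij}^\top$, where the $m_i$ are bounded. The marginal means are $\mu_{ij}=g(x_{ij}^\top\beta)$. Put $A_i=\phi\operatorname{diag}\{v(\mu_{ij})\}$ and $D_i=\partial\mu_i/\partial\beta^\top$, and let $R_i(\alpha)$ be a working correlation matrix. The nuisance parameter $\gamma=(\alpha,\phi)$ has bounded dimension. If $\phi$ is known, it is left out of $\gamma$.

### 2.1 Methodology

For a fixed $b>0$, let $\psi_b(e)=e(1-e^2/b^2)^2\,1(|e|\le b)$. The estimating function is
$$
U_n(\beta,\gamma)=\sum_{i=1}^n D_i^\top V_i^{-1}h_i,\qquad V_i=R_i(\alpha)A_i^{1/2},\qquad h_i=W_i\big[\psi_b\{A_i^{-1/2}(Y_i-\mu_i)\}-C_i\big].
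$$
Here $W_i$ is a diagonal matrix of weights in $[0,1]$ determined by the covariates. The entry $C_{ij}(\mu_{ij},\phi)$ of $C_i$ is the expectation of the corresponding $\psi_b$ term, standardized with the same $\phi$, when the mean is $\mu_{ij}$. Thus, at the true parameter $\beta_0$,
$$
Eh_i=0\quad\text{for every }\phi. \tag{1}
$$

Given an estimator $\hat\gamma$ and an initial estimator $\hat\beta^{(0)}$, the estimator $\hat\beta$ is a root of
$$
(I_p-\Delta)U_n(\beta,\hat\gamma)+\Delta\beta=0, \tag{2}
$$
where $\Delta=\operatorname{diag}(\hat\delta_j)$ and $\hat\delta_j=\min\{1,\lambda/|\hat\beta_j^{(0)}|^{1+\tau}\}$, with $\lambda=\lambda_n>0$ and a fixed $\tau>0$. Since $\psi_b$ redescends, (2) may have several roots.

### 2.2 Role of the tuning parameters

Write $t=\lambda^{1/(1+\tau)}$. The selected set is
$$
\mathscr A=\{j:\hat\delta_j\ne1\}=\{j:|\hat\beta_j^{(0)}|>t\}.
$$
Selection is therefore hard thresholding of the initial estimator at level $t$. To succeed, this level must lie above the estimation error and below the nonzero coefficients.

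## 3 Asymptotic properties

Let $\mathscr A_0=\{j:\beta_{0j}\ne0\}=\{1,\ldots,s\}$ with $s\ge1$, and let $\beta_{\mathscr A_0}$ be the nonzero part of $\beta_0$. We suppress the dependence of $p$, $s$ and $\beta_0$ on $n$, and put
$$
r=\sqrt{p/n},\qquad d=\min_{j\le s}|\beta_{0j}|.
$$
Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. With $\Gamma_i=E(\partial h_i/\partial\mu_i^\top)$, let $\Sigma_n$ and $B_n$ be the leading $s\times s$ blocks of
$$
n^{-1}\sum_i D_i^\top V_i^{-1}\Gamma_iD_i\qquad\text{and}\qquad n^{-1}\operatorname{Cov}(U_n),
$$
evaluated at $\beta_0$ and the limit $\gamma_0$ of $\hat\gamma$. We keep the numbering of Fu et al. (2021), omitting their C6, which is never needed. All bounds are uniform in $n$, $i$ and $j$.

**C1.** $\|x_{ij}\|=O(\sqrt p)$.

**C2.** The coordinates of $\beta_0$ are bounded, and the parameter space contains a ball of fixed radius around $\beta_0$. Both $\|\hat\beta^{(0)}-\beta_0\|$ and $\|\hat\gamma-\gamma_0\|$ are $O_p(r)$, where $\gamma_0=(\alpha_0,\phi_0)$ and $\phi_0>0$. Near $\alpha_0$, the matrices $R_i(\alpha)^{-1}$ are bounded and Lipschitz. The estimator $\hat\gamma$ may depend continuously on $\beta$, in which case its rate is uniform over $\|\beta-\beta_0\|\le Kr$ for each fixed $K$.

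**C3.** At $(\beta_0,\gamma_0)$, the largest eigenvalue of $n^{-1}\sum_iX_i^\top h_ih_i^\top X_i$ is bounded.

**C4.** At $(\beta_0,\gamma_0)$, the smallest eigenvalue of $Eh_ih_i^\top$ is bounded away from zero.

**C5.** The function $v$ is bounded and bounded away from zero. The first and second derivatives of $g$, $v$ and $C_{ij}$ are bounded. This is required only for linear predictors within a fixed distance of $x_{ij}^\top\beta_0$ and for $\phi$ near $\phi_0$.

**C7.** There are nonrandom matrices $\Sigma_{\mathscr A_0}$ and $B_{\mathscr A_0}$, the latter symmetric positive definite, such that $\|\Sigma_n-\Sigma_{\mathscr A_0}\|+\|B_n-B_{\mathscr A_0}\|\to0$. The norms of $\Sigma_{\mathscr A_0}^{-1}$, $B_{\mathscr A_0}$ and $B_{\mathscr A_0}^{-1}$ are bounded.

**C8.** $(p/n)^{(1+\tau)/2}/\lambda\to0$, that is, $t/r\to\infty$.

**C9.** $(d-t)/r\to\infty$.

**Remark.** Condition C9 is the missing hypothesis. Given C8, it holds in the classical setting where $\lambda\to0$ and $d$ stays away from zero. The other conditions make the original ones precise when the dimension varies:

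- We read the limits and positive definiteness in the original C7 uniformly in the spectral norm. Our version allows $\Sigma_{\mathscr A_0}=\Sigma_n$ and $B_{\mathscr A_0}=B_n$, and either sign of $\Sigma_n$.
- We take the derivative bounds in C5 to include the first derivatives.
- The regularity of $R_i^{-1}$ holds for exchangeable, AR(1) and unstructured matrices at any positive definite limit. The rate of $\hat\beta^{(0)}$ is assumed in the Remark of Fu et al. They give no rate for $\hat\phi$, and C2 covers both a known and an estimated scale.
- The printed C4 puts its lower bound on a norm of $Eh_ih_i^\top$, so our version is stronger. It is used only for Proposition 1 and the last sentence of Proposition 2.

**Proposition 1.** *Assume C1–C5 and C7–C9. Suppose that $\|\beta_0\|=O(1)$, or more generally that $sp/n\to0$. Then, with probability tending to one, (2) has a root $\hat\beta$, and*
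$$
\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})=O_p(\sqrt{p/n}).
$$

**Proposition 2.** *Assume C1, C2, C5 and C7–C9, and let $p^3/n\to0$. Then, with probability tending to one, (2) has a root $\hat\beta$ such that $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})$ and the following hold.*

*(i) Selection consistency: $P(\mathscr A=\mathscr A_0)\to1$.*

*(ii) Asymptotic normality: for every sequence of unit vectors $a_n\in\mathbb R^s$,*
$$
\sqrt n\,a_n^\top B_{\mathscr A_0}^{-1/2}\Sigma_{\mathscr A_0}(\hat\beta_{\mathscr A_0}-\beta_{\mathscr A_0})\xrightarrow{d}N(0,1).
$$

*If C3 and C4 also hold, then (ii) is true for every sequence of roots with $\|\hat\beta-\beta_0\|=O_p(\sqrt{p/n})$.*

These contain the conclusions of Propositions 1 and 2 of Fu et al. (2021), with the rate improved to $\sqrt{s/n}$. Those authors take the parameter vector to be bounded. If this refers to its Euclidean norm, Proposition 1 needs no extra restriction on the dimension. If it refers only to the coordinates, some restriction is unavoidable, as Example 2 shows.

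## 4 Counterexamples

Let $m_i=1$ and $y_i=x_i^\top\beta_0+\epsilon_i$, where the $\epsilon_i+1$ are independent Poisson variables with mean one. Take $v=\phi=1$, $W_i=1$ and $b=\sqrt2$. Let $n=Np$, and divide the subjects into $p$ groups of size $N$. In group $k$, let $x_i$ be $\sqrt p$ times the $k$th coordinate vector. Use least squares as the initial estimator, so that $E\|\hat\beta^{(0)}-\beta_0\|^2=r^2$.

We have $\psi_b(\pm1)=\pm1/4$, $\psi_b'(0)=1$ and $\psi_b'(\pm1)=-3/4$. With $c_0=\exp(-1)/8$, it follows that $C_i=-c_0$ and $\Gamma_i=c_0$, and that $h_i$ takes only the nonzero values $c_0$ and $c_0\pm1/4$. Both matrices in the original C7 are fixed positive multiples of the identity. The Lyapunov ratio of order $2+\delta$ in the original C6 is $O(n^{-\delta/2})$. Hence the original C1–C7 hold, both as printed and as read in Section 3.

### 4.1 The signal condition

**Example 1.** Let $s=1$ and $p^3/n\to0$. Choose any $\lambda\le1$ satisfying C8, and let the nonzero coefficient equal $t/2$. For instance, take $\lambda=1$ and coefficient $1/2$. The other two requirements of the original C8, namely $\lambda^2/\sqrt n\to0$ and $s/\sqrt n\to0$, also hold.

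Since $r=o(t)$, we have $\Delta=I_p$ with probability tending to one. Then $\mathscr A$ is empty, and the only root of (2) is zero. Its error is $t/2$, which is of larger order than $r$. All three printed conclusions fail.

Furthermore, C9 cannot be weakened if selection consistency is to hold for every initial estimator allowed by C2. In any model, suppose that $d-t\le K_0r$ along a subsequence, for some $K_0\ge0$. Choose $j$ with $|\beta_{0j}|=d$, and choose $K$ such that $|\hat\beta_j^{(0)}-\beta_{0j}|\le Kr$ with probability at least $1/2$. Move $\hat\beta_j^{(0)}$ towards zero by $(K+K_0)r$, stopping at zero. The new initial estimator still has rate $r$, but along the subsequence $j\notin\mathscr A$ with probability at least $1/2$.

### 4.2 The dimension in Proposition 1

**Example 2.** In the Poisson-error model above, let $\pi_N>0$ be the probability that $N$ errors are pairwise more than $2b$ apart. Let $N\to\infty$, $s=\lceil N/\pi_N\rceil$ and $p=s^3$. Take all nonzero coefficients equal to one, $\tau=1$ and $\lambda=1/4$. Then $r=N^{-1/2}$, and both C9 and the original C8 hold.

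With probability at least $1-\exp(-N)$, some group $k\le s$ has errors separated in this way. For every $\beta$, at most one $\psi_b$ term in that group is nonzero. As $|\psi_b|\le1$, the $k$th coordinate of $U_n$ is at least $\sqrt p\,(Nc_0-1)$, which is positive for large $N$. Equation (2) then forces $\beta_k\le0$, so every root is at distance at least one from $\beta_0$.

## 5 Conclusions

Once the threshold separates signal from noise, the smooth-threshold equation is a small perturbation of a linear equation on the true model. When $p^3/n\to0$, the perturbation is $o_p(n^{-1/2})$ near the solution of that linear equation, and the oracle property follows. The argument uses only that the score has compact support and a Lipschitz derivative. Like the original propositions, it does not cover growing cluster sizes or data-driven choices of $b$ and $\lambda$.

## Appendix: Proofs

We use two classical theorems. By Brouwer's theorem, a continuous map of a closed Euclidean ball into itself has a fixed point. By Lindeberg's theorem, a sum of independent centred variables converges in law to $N(0,1)$ if its variance tends to one and its terms are bounded by a constant tending to zero.

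We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $i$ or the responses.

### A.1 Linearization

**Lemma 1.** *Let $F_1,\ldots,F_n$ be independent bounded random functions on a compact subset of the Euclidean ball $\{\|z\|\le2\}$. Suppose that $|F_i(z)-F_i(z')|\le\|M_i(z-z')\|$ for nonrandom matrices $M_i$. Then*
$$
E\sup_z\sum_i\{F_i(z)-EF_i(z)\}\le8\Big(\sum_i\|M_i\|_F^2\Big)^{1/2}.
$$

*Proof.* Let $\zeta_i$ be standard normal vectors, independent of each other and of the $F_i$. Let $H$ be $F_i$ minus an independent copy of itself. Then $H$ is symmetric, and
$$
H(z)-H(z')\le2\|M_i(z-z')\|\le4E|\zeta_i^\top M_i(z-z')|.
$$
For any fixed continuous function $\Phi$, two applications of Jensen's inequality give
$$
\begin{aligned}
E\sup_z(\Phi+F_i-EF_i)\le E\sup_z(\Phi+H)
&=\tfrac12E\sup_{z,z'}\{\Phi(z)+\Phi(z')+H(z)-H(z')\}\\
&\le\tfrac12E\sup_{z,z'}\{\Phi(z)+\Phi(z')+4|\zeta_i^\top M_i(z-z')|\}\\
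&=E\sup_z\{\Phi(z)+4\zeta_i^\top M_iz\}.
\end{aligned}
$$
The last step drops the absolute value by exchanging $z$ and $z'$, and uses the symmetry of $\zeta_i$. Conditioning on the other terms, we can therefore replace the terms $F_i-EF_i$ by $4\zeta_i^\top M_iz$ one at a time. The resulting expectation is at most $8E\|\sum_iM_i^\top\zeta_i\|\le8(\sum_i\|M_i\|_F^2)^{1/2}$. ∎

Let $Z_i$ consist of the first $s$ columns of $X_i$, and put $\nu^2=n^{-1}\sum_i\|Z_i\|_F^2$. By C1, $\|Z_i\|_F\lesssim\sqrt p$. For $u\in\mathbb R^s$, let $S(u,\gamma)$ be the first $s$ coordinates of $n^{-1}U_n$ at $\beta=(\beta_{\mathscr A_0}+u,0)$. Put $S_0=S(0,\gamma_0)$ and
$$
\mathcal N(\kappa)=\{(u,\gamma):\sqrt p\,\|u\|\le\kappa,\ \|\gamma-\gamma_0\|\le\kappa\}.
$$

**Lemma 2.** *Assume C1, C2 and C5. For all $\kappa$ below a fixed positive constant, we have on $\mathcal N(\kappa)$*
$$
S(u,\gamma)=S_0+\Sigma_nu+T_1(u,\gamma)+T_2(u,\gamma),
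$$
*where $T_1=n^{-1}\sum_iZ_i^\top q_i$ and*
$$
\|q_i\|\lesssim\|Z_iu\|\big(\|Z_iu\|+\|\gamma-\gamma_0\|\big),\qquad E\sup_{\mathcal N(\kappa)}\|T_2\|\lesssim\frac{\kappa\nu}{\sqrt n}. \tag{3}
$$

*Proof.* The parameter $u$ acts on subject $i$ only through the shift $\eta=Z_iu$ of the linear predictor. Thus
$$
S(u,\gamma)=n^{-1}\sum_iZ_i^\top f_i(Z_iu,\gamma),\qquad f_i(\eta,\gamma)=L_ih_i,\qquad L_i=\operatorname{diag}(g')A_i^{-1/2}R_i(\alpha)^{-1}.
$$
By C2 and C5, the nonrandom matrix $L_i$ is bounded and Lipschitz near $(0,\gamma_0)$. The first and second derivatives in $(\eta_j,\phi)$ of the residual $e_{ij}=(y_{ij}-\mu_{ij})/\{\phi v(\mu_{ij})\}^{1/2}$ are $O(1+|e_{ij}|)$. Also, $\psi_b'$ is Lipschitz and vanishes outside $[-b,b]$. Hence $h_i$ is bounded and has a bounded Lipschitz derivative, uniformly in $Y_i$. In particular, $f_i$ is bounded and Lipschitz.

By (1), $Eh_i$ vanishes at $\eta=0$ for every $\phi$. Integrating its derivative along the segment from $0$ to $\eta$ gives
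$$
Eh_i(\eta,\phi)=\Gamma_i\operatorname{diag}(g')\,\eta+O\{\|\eta\|(\|\eta\|+|\phi-\phi_0|)\},
$$
where $\Gamma_i$ and $g'$ are taken at the true values. Multiply by $L_i(\eta,\gamma)=L_i(0,\gamma_0)+O(\|\eta\|+\|\gamma-\gamma_0\|)$ and by $Z_i^\top$, and average over $i$. This gives $ES(u,\gamma)=\Sigma_nu+T_1$, with the first bound in (3).

Since $ES_0=0$, what remains is $T_2=S-S_0-E(S-S_0)$. Let $z=(z_1,z_2,z_3)$ range over a product of three unit balls. Set $u=\kappa z_2/\sqrt p$ and $\gamma=\gamma_0+\kappa z_3$, and define
$$
F_i(z)=(Z_iz_1)^\top\{f_i(Z_iu,\gamma)-f_i(0,\gamma_0)\}.
$$
Then $\sup_z\sum_i(F_i-EF_i)=n\sup_{\mathcal N(\kappa)}\|T_2\|$. The expression in braces is $O(\kappa)$, and $\|Z_iz_1\|\le\|Z_i\|\lesssim\sqrt p$. Therefore
$$
|F_i(z)-F_i(z')|\lesssim\kappa\big\{\|Z_i(z_1-z_1')\|+\|Z_i(z_2-z_2')\|+\|Z_i\|\,\|z_3-z_3'\|\big\}.
$$
Apply Lemma 1 with $M_i$ a constant multiple of $\kappa\operatorname{diag}(Z_i,Z_i,\|Z_i\|I)$. Since $\gamma$ has bounded dimension, $\|M_i\|_F\lesssim\kappa\|Z_i\|_F$, and the second bound in (3) follows. ∎

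### A.2 Reduction to a fixed point equation

By C9 and C2, $t<d=O(1)$ for large $n$, so C8 gives $r\to0$. By C8 and C9, the event
$$
\|\hat\beta^{(0)}-\beta_0\|\le\min\{t,(d-t)/2\}
$$
has probability tending to one. We work on this event. For $j>s$ we have $\hat\delta_j=1$. For $j\le s$ we have $\hat\delta_j\le t/|\hat\beta_j^{(0)}|<1$, and
$$
\frac{\hat\delta_j}{1-\hat\delta_j}\le\frac{t}{|\hat\beta_j^{(0)}|-t}\le\frac{2t}{d-t}=o(1/r).
$$
Thus $\mathscr A=\mathscr A_0$. Equation (2) is equivalent to $\beta=(\beta_{\mathscr A_0}+u,0)$ and $S(u,\hat\gamma)+T_3(u)=0$, where
$$
T_3(u)=n^{-1}\operatorname{diag}\Big(\frac{\hat\delta_j}{1-\hat\delta_j}\Big)_{j\le s}(\beta_{\mathscr A_0}+u),\qquad \sup_{\|u\|\le1}\|T_3(u)\|=o\Big(\frac{\sqrt s}{nr}\Big)=o(n^{-1/2}). \tag{4}
$$

By C7, $\Sigma_n^{-1}$ and $B_n$ are bounded for large $n$. Define the linear approximation $\xi=-\Sigma_n^{-1}S_0$. It is centred, with covariance $n^{-1}\Sigma_n^{-1}B_n\Sigma_n^{-\top}$ of norm $O(1/n)$. Hence
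$$
E\|\xi\|^2\lesssim s/n,\qquad E\|Z_i\xi\|^2\lesssim\|Z_i\|_F^2/n\lesssim p/n. \tag{5}
$$
By Lemma 2, the equation for $u$ becomes
$$
u=\xi-\Sigma_n^{-1}T(u),\qquad T(u)=T_1(u,\hat\gamma)+T_2(u,\hat\gamma)+T_3(u). \tag{6}
$$
Suppose that, for some nonrandom $0<\rho\le\sqrt{s/n}$,
$$
\sup_{\|u-\xi\|\le\rho}\|T(u)\|=o_p(\rho). \tag{7}
$$
Then, with probability tending to one, the map in (6) sends this ball continuously into itself. Brouwer's theorem gives a fixed point $\hat u$, and we take the lexicographically smallest one. By (5), $\|\hat u\|\le\|\xi\|+\rho=O_p(\sqrt{s/n})$. By C2, the corresponding root lies in the parameter space with probability tending to one. Existence and the rate therefore follow from (7).

To check (7), let $\sqrt{s/n}\le\ell\le r$ with $\sqrt p\,\ell\to0$. Consider any random set on which $\sup\|u\|=O_p(\ell)$; the ball in (7) is one. Since $r\le\sqrt p\,\ell$, all the pairs $(u,\hat\gamma)$ lie in $\mathcal N(K\sqrt p\,\ell)$ with probability arbitrarily close to one, for a large fixed $K$ and all large $n$. Lemma 2 therefore applies, and Markov's inequality gives, uniformly on the set,
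$$
\|T_2(u,\hat\gamma)\|=O_p(\ell r\nu). \tag{8}
$$

### A.3 Proof of Proposition 1

If $\|\beta_0\|=O(1)$, then $sp/n=sr^2=o(sd^2)=o(1)$, because $r=o(d)$ and $sd^2\le\|\beta_0\|^2$. So $sp/n\to0$ in either case.

Taking expectations in C3 and using C4, we get $n^{-1}\sum_i\|Z_ia\|^2\lesssim\|a\|^2$ for all $a$. In particular, $\nu\lesssim\sqrt s$. By (3) and the Cauchy–Schwarz inequality,
$$
\|T_1\|=\sup_{\|a\|=1}n^{-1}\sum_i(Z_ia)^\top q_i\lesssim\big(\sqrt p\,\|u\|+\|\hat\gamma-\gamma_0\|\big)\|u\|.
$$
Together with (4) and (8), this gives, uniformly on any set as in (8),
$$
\|T(u)\|=O_p(\sqrt p\,\ell^2)+o_p(n^{-1/2}). \tag{9}
$$
Take $\rho=\ell=\sqrt{s/n}$. Then $\sqrt p\,\ell\to0$, so (9) implies (7). ∎

### A.4 Proof of Proposition 2

Part (i) was proved in A.2. Take $\rho=n^{-1/2}$ and $\ell=r$, so that $\sqrt p\,\ell=p/\sqrt n\to0$. On the ball $\|u-\xi\|\le\rho$, we have $\|Z_iu\|^2\lesssim\|Z_i\xi\|^2+p/n$. By (3), (5) and C2, uniformly on this ball,
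$$
\|T_1\|\lesssim\sqrt p\,\Big(n^{-1}\sum_i\|Z_i\xi\|^2+\frac pn+\|\hat\gamma-\gamma_0\|^2\Big)=O_p(p^{3/2}/n).
$$
Since $\nu\lesssim\sqrt p$, (8) gives $\|T_2\|=O_p(p^{3/2}/n)$ as well. Both terms are $o_p(n^{-1/2})$ because $p^3/n\to0$, and so is $T_3$ by (4). Thus (7) holds, and the resulting root has $\|T(\hat u)\|=o_p(n^{-1/2})$.

By (6), the statistic in (ii) equals
$$
-\sqrt n\,c_n^\top S_0-\sqrt n\,c_n^\top T(\hat u),\qquad c_n^\top=a_n^\top B_{\mathscr A_0}^{-1/2}\Sigma_{\mathscr A_0}\Sigma_n^{-1}.
$$
By C7, $\|c_n-B_{\mathscr A_0}^{-1/2}a_n\|\to0$. Hence $c_n$ is bounded, and the second term is $o_p(1)$. The first term is the sum of the independent centred variables $-n^{-1/2}c_n^\top Z_i^\top f_i(0,\gamma_0)$. Each is bounded by a constant times $r\to0$, and their total variance is $c_n^\top B_nc_n\to1$. Lindeberg's theorem proves (ii).

Finally, assume C3 and C4, and take any sequence of roots with error $O_p(r)$. With probability tending to one, such a root satisfies (6). Applying (9) with $\ell=r$ gives $\|T(\hat u)\|=o_p(n^{-1/2})$, so the preceding paragraph applies again. ∎
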